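\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\title{\LARGE\bf A Short Proof of Recursive Feasibility and Near-Optimal Offset
for Multi-Agent MPC under Time-Varying Network Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robot swarm with limited communication range, the agents that can coordinate
with each other change as the swarm moves. Saccani, Fagiano, Zeilinger and Carron
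proposed a multi-trajectory model predictive controller for this setting. We give a
short, self-contained proof of their main result. Assume suitably tightened safe sets,
continuous costs that penalize the state error, a bounded feasible set, compact input
sets, a global solver and a feasible start. Then the controller stays feasible and
avoids collisions, and the offset cost of the state asymptotically differs from the
best reachable one by at most $\eta/\beta$. Here $\beta$ is the offset weight and
$\eta$ is an explicit constant. The proof needs no case analysis of topology changes,
no sensitivity estimate for the dynamics and no Lyapunov theorem. Two examples show
that the same assumptions imply neither convergence to a single point nor closeness
to the optimal steady state in norm.
\end{abstract}

\section{Introduction}
Teams of mobile robots have to reach their targets without colliding, and Model
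Predictive Control (MPC) is attractive for this task because it enforces constraints
explicitly. If the robots communicate only over short distances, a new neighbor can
appear at any step and cannot be turned away. Saccani, Fagiano, Zeilinger and
Carron~\cite{source} handle such plug-and-play events by planning two trajectories
with a common first input. One pursues the target, and the other comes to rest within
communication range. Their main result~\cite[Prop.~1]{source} states that the scheme
is recursively feasible, satisfies the constraints, and comes arbitrarily close to the
best reachable equilibrium. Their appendix measures this closeness by the offset
cost~\cite[Eq.~(18), Prop.~2]{source}. In this paper we derive that result from one
property of the safe trajectories and one comparison of costs.

\subsubsection*{Related work}
The closest proof is the one in~\cite{source}. It verifies a shifted candidate in four
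cases, according to how the neighbors change. It then appeals to Lyapunov
theory~\cite{mayne} for convergence, using a decrease constraint in the spirit
of~\cite{soloperto}. For near-optimality it follows Fagiano and
Teel~\cite{fagiano}, and imports their estimate of the cost difference between two
input sequences, which is obtained by iterating a modulus of continuity of the
dynamics along the horizon.

Later work treats related controllers. Bodmer et al.~\cite{bodmer} prove feasibility
and safety for a contract-based scheme. They state explicitly that non-neighbors stay
separated over the horizon~\cite[Props.~2--3]{bodmer}, and their feasibility proof
distinguishes remaining, leaving and arriving neighbors. Studt and
Schildbach~\cite{studt1,studt2} analyze schemes without communication and refer
to~\cite[Lemma~1]{source} for the effect of a large offset weight. They also observe
that convergence to a fixed equilibrium is not immediate if the selected equilibrium
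keeps changing~\cite[Remark~4]{studt1}.

Several ingredients below are borrowed. Shifting a solution and summing the cost
decrease are standard~\cite{mayne}. The separation of non-neighbors and the reuse of
the safe trajectory as a tracking candidate are in~\cite{source}. Plans that remain
safe for all future time are familiar in motion
planning~\cite{schouwenaars,bekris}. Our cost comparison is the elementary one behind
penalty methods, and a threshold of the form $\eta/\epsilon$ appears
in~\cite{fagiano}.

\subsubsection*{Contributions}
We simplify the proof in two ways. First, we describe the safe trajectories without
the communication graph, by conditions that are identical at every prediction step.
The tail of a safe trajectory is then safe, and no topology change has to be examined.
Second, we bound the tracking cost of a single trajectory instead of comparing two.
This removes the estimate of~\cite{fagiano}, and with it every regularity assumption
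on the dynamics. Separately from the proof, we give counterexamples to stronger
readings of the convergence statements in~\cite{source}.

\section{Problem description}
This section recalls the setting of~\cite{source}.

\subsection{System setup}
Agent $i\in\cM=\{1,\dots,N_a\}$ obeys
\begin{equation}\label{eq:sys}
x_i(k+1)=f_i(x_i(k),u_i(k)),\quad (x_i,u_i)\in\cX_i\times\cU_i ,
\end{equation}
with $\cX_i\subseteq\mathbb{R}^{n_i}$ and $\cU_i\subseteq\mathbb{R}^{m_i}$. Its
position is $p_i=C_ix_i\in\mathbb{R}^3$. Its target is a steady state $r_i$ with input
$\bar u_{r,i}$. Symbols without an agent index, such as $x,u,f,\cX,\cU$, refer to the
whole swarm.

\subsection{Communication and network topology}
Agent $i$ has the communication set $p_i\oplus\cD_i$, where $\oplus$ is the Minkowski
sum. Two distinct agents are \emph{neighbors at $x$} if their communication sets
intersect in the swarm state $x$. The connected components of the resulting graph are
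called \emph{clusters}.

\subsection{Collision avoidance}
Separation of agents $i\ne i'$ is written as $h_{ii'}(x_i,x_{i'})\le0$. An example is
a lower bound on the distance between their bodies. The controller can impose this
constraint only on neighbors.

\subsection{Problem formulation}
\begin{prob}\label{prob}
Using communication within clusters only, satisfy~\eqref{eq:sys} and keep all pairs
separated at all times, while approaching the best offset from the targets that is
reachable.
\end{prob}

\section{Plug-and-Play Multi-Trajectory MPC}
We now describe the controller that~\cite{source} proposes for Problem~\ref{prob}.
Fix a horizon $N\ge1$ and polytopes $\cS_i=\{q:A_iq\le b_i\}$ with $b_i\ge0$. Along a
trajectory, $x_j$ is the swarm state at prediction step $j$, and $x_{i,j}$ is its
component for agent $i$.

\begin{defn}[Trajectories]\label{def:traj}
An \emph{admissible trajectory from $x$} consists of states $x_0=x,x_1,\dots,x_N$ and
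inputs $u_0,\dots,u_{N-1}$ such that
\begin{align}
&x_{j+1}=f(x_j,u_j),\ \ (x_j,u_j)\in\cX\times\cU, && j<N,\label{eq:dyn}\\
&h_{ii'}(x_{i,j},x_{i',j})\le0, && j\le N,\label{eq:col}
\end{align}
where $i,i'$ range over the neighbors at $x$. It is \emph{safe} if, in addition,
\begin{equation}\label{eq:step}
A_iC_i(x_{i,j+1}-x_{i,j})\le b_i/N,\qquad i\in\cM,\ j<N,
\end{equation}
and $x_N=\bar x=f(\bar x,\bar u)$ for a chosen pair
$(\bar x,\bar u)\in\cX\times\cU$.
\end{defn}

We view a safe trajectory $\pi$ as an infinite sequence by setting
$(x_j,u_j)=(\bar x,\bar u)$ for $j\ge N$. Since $b_i\ge0$,
conditions~\eqref{eq:dyn}--\eqref{eq:step} then hold for every $j\ge0$. We write
$\bar x(\pi)$ for its final state.

The controller uses a tracking cost $T$, an offset cost $V$, safe costs $J_i^s$ and
bounds $\hat J_i$, all specified in Section~\ref{sec:design}. Let $\Pi(x,\hat J)$ be
the set of safe trajectories from $x$ with $J_i^s(\pi)\le\hat J_i$ for all $i$, and put
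$\Pi_k=\Pi(x(k),\hat J(k))$. For a weight $\beta>0$, the finite-horizon optimal control
problem (FHOCP) at time $k$ is
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{\tau,\pi}\quad&T(\tau)+\beta V(\bar x(\pi))\\
\text{s.t.}\quad&\tau\text{ is admissible from }x(k),\quad \pi\in\Pi_k,\\
&\tau\text{ and }\pi\text{ have the same first input}.
\end{aligned}
\end{equation}
The objective is a sum over agents, and no constraint links different clusters.
Solving~\eqref{eq:mpc} is therefore the same as solving~\cite[Eq.~(5)]{source} in each
cluster. We denote the computed solution by $(\tau_k,\pi_k)$ and the equilibrium of
$\pi_k$ by $(\bar x(k),\bar u(k))$. The common first input $u(k)$ is applied.

\section{MPC design and theoretical analysis}\label{sec:design}
We specify the remaining ingredients of~\eqref{eq:mpc} and then state the result.

\subsection{Cost function and convergence constraint}
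For a group of agents $G\subseteq\cM$, let
$V_G(x)=\sum_{i\in G}V_{O,i}(x_i-r_i)$, which depends only on the components $x_G$.
Put $V=V_{\cM}$ and
$\ell^t(x,u)=\sum_i\ell_i^t(x_i-r_i,u_i-\bar u_{r,i})$, and define
\begin{align}
T(\tau)&=\sum_{j=0}^{N-1}\ell^t(x_j,u_j),\nonumber\\
J_i^s(\pi)&=V_{O,i}(\bar x_i-r_i)
+\sum_{j\ge0}\ell_i^s(x_{i,j}-\bar x_i,u_{i,j}-\bar u_i).\label{eq:safecost}
\end{align}
Here $\ell_i^s(0,0)=0$, so only the terms with $j<N$ contribute
to~\eqref{eq:safecost}. Starting from a finite $\hat J(0)$, the bounds are updated by
\begin{equation}\label{eq:update}
\hat J_i(k+1)=J_i^s(\pi_k)-\lambda_i(k),
\end{equation}
where $\lambda_i(k)=\ell_i^s(x_i(k)-\bar x_i(k),u_i(k)-\bar u_i(k))$.

\begin{defn}[Optimal reachable steady state]\label{def:opt}
Let $\cR_G(k)$ be the set of components $\bar x_G(\pi)$ of those $\pi\in\Pi_k$ that
agree with $\pi_k$ for the agents outside $G$. Put
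\[
V_G^o(k)=\inf_{y\in\cR_G(k)}V_G(y).
\]
A point attaining this infimum is an \emph{optimal reachable steady state} of $G$.
\end{defn}

The choice $G=\{i\}$ gives the agent-wise notion of~\cite[Defs.~2--3]{source}. If $G$
is a cluster, fixing the other agents is no restriction, and we obtain the joint
optimum in~\cite[Eq.~(18)]{source}. We treat all groups at once.

\begin{assum}\label{ass:cost}
The set $\cU$ is compact, and a compact set $\cF$ contains every $x$ with
$\Pi(x,\hat J(0))\ne\emptyset$. The cost $\ell^t$ is nonnegative, and continuous on
$\cF\times\cU$. Each $V_{O,i}$ is continuous and positive definite. Finally,
$\ell_i^s(e,v)\ge\alpha(\|e\|)$ for a function $\alpha$ of class
$\mathcal K_\infty$.
\end{assum}

One can take for $\cF$ the closure of the feasibility set, which~\cite{source} assumes
to be bounded.

\subsection{Safe set}
The safe set of agent $i$ is $p_i\oplus\cS_i$. We need one property of it.

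\begin{assum}\label{ass:safe}
If $i\ne i'$ are not neighbors at positions $p_i,p_{i'}$, then
$h_{ii'}(y_i,y_{i'})\le0$ for all $y_i\in\cX_i$ and $y_{i'}\in\cX_{i'}$ whose positions
lie in $p_i\oplus\cS_i$ and $p_{i'}\oplus\cS_{i'}$, respectively.
\end{assum}

This is what the tightening in~\cite[Sec.~IV-C]{source} provides. It ensures
$\cS_i\oplus\mathcal O\subseteq\cD_i$, where $\mathcal O$ contains the vehicle body in
every orientation. The two bodies therefore lie in the two communication sets, which
are disjoint. If $h_{ii'}$ demands a positive margin, that margin has to be counted as
part of the body.

\subsection{Theoretical analysis}
\begin{assum}\label{ass:solver}
Whenever~\eqref{eq:mpc} is feasible, it has a global minimizer and the solver returns
one.
\end{assum}

\begin{prop}\label{prop:main}
Let Assumptions~\ref{ass:cost}--\ref{ass:solver} hold, let~\eqref{eq:mpc} be feasible
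at $k=0$, and set
\[
\eta=N\max_{\cF\times\cU}\ell^t .
\]
For every $\beta>0$ and every choice of minimizers, the following hold.

a) Problem~\eqref{eq:mpc} is feasible at all $k\ge0$. The closed loop satisfies the
state and input constraints, and the collision constraints of all pairs of agents.

b) For each agent, $J_i^s(\pi_{k+1})\le J_i^s(\pi_k)-\lambda_i(k)$ and
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\alpha(\|x_i(k)-\bar x_i(k)\|)\le\hat J_i(0).
\end{equation}
In particular, $x(k)-\bar x(k)\to0$.

c) For each group $G$ and each $k\ge0$,
\begin{equation}\label{eq:gap}
0\le V_G(\bar x(k))-V_G^o(k)\le\eta/\beta .
\end{equation}
Moreover,
\begin{equation}\label{eq:limit}
\limsup_{k\to\infty}\,|V_G(x(k))-V_G^o(k)|\le\eta/\beta .
\end{equation}
Thus $\beta\ge\eta/\epsilon$ achieves a prescribed accuracy $\epsilon>0$ from every
feasible initial state.
\end{prop}

The proof is in the Appendix. Part~b) contains the Lyapunov inequality that serves as
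the stability statement in~\cite{source}, and~\eqref{eq:gap} gives its
inequality~(18). Position invariance, controllability, continuity of $f$ and convexity
are assumed there but are not used here.

\begin{rem}\label{rem:conv}
We have spelled out some conventions on which the proof in~\cite{source} relies
tacitly. It maximizes over $\cU$, which we take to be compact as in~\cite{fagiano}. It
appends the terminal equilibrium to its candidate at no cost, which requires that
equilibrium to be admissible, $b_i\ge0$ and $\ell_i^s(0,0)=0$. Its plug-in case uses
Assumption~\ref{ass:safe}. Finally, its Lemma~1 treats each reachable steady state as
feasible for the FHOCP, so reachability must respect~\eqref{eq:step}, as it does in
Definition~\ref{def:opt}. Section~\ref{ss:ex3} shows that the result fails without
this last convention.
\end{rem}

Closeness in norm needs an additional hypothesis (Section~\ref{ss:ex2}). The following
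one suffices.

\begin{cor}\label{cor}
In the setting of Proposition~\ref{prop:main}, let $z$ be the unique minimizer of $V_G$
on a compact set $K$, and let $\delta>0$. For all sufficiently large $\beta$, every
closed loop with $z\in\cR_G(k)\subseteq K$ for all large $k$ satisfies
$\limsup_k\|x_G(k)-z\|\le\delta$.
\end{cor}

This covers any agent whose target is reachable from some time on. Take $G=\{i\}$ and
$z=r_i$, and let $K$ be the projection of $\cF$ onto the state of that agent.

\section{Examples}
The following examples explain the form of Proposition~\ref{prop:main} and play no
part in its proof. Each has two agents with $f_i(x_i,u_i)=x_i+u_i$ and compact convex
constraint sets, with the states confined to a plane or a line. Unless stated
otherwise, each stage and offset cost is the squared Euclidean norm of its state
argument. The input and safe sets are large enough to be inactive, and the agents are
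always neighbors. The assumptions of~\cite{source} then hold as well as ours. The first
two examples use the freedom, left open by those assumptions, to return any global
minimizer.

\subsection{The state need not converge}\label{ss:ex1}
Let $N=2$ and $r_1=r_2=0$, let both $\cX_i$ be the disc of radius $2$, and require
$\|x_1-x_2\|\ge2$. Every separated configuration has
$V(x)\ge\|x_1-x_2\|^2/2\ge2$. Equality holds at $a=(e_1,-e_1)$ and $a'=(e_2,-e_2)$,
where $e_1,e_2$ are the coordinate vectors.

Start at $a$ with $\hat J_i(0)=3$, and use $a,a',a$ as both trajectories. Each safe
cost equals $3$, and the objective attains its lower bound $4+2\beta$. Since
$\lambda_i(0)=0$, the bounds remain $3$, and the same choice is optimal at $a'$ with
the roles exchanged. For every $\beta$, the closed loop can thus alternate between two
optimal equilibria forever. Hence~\cite[Prop.~2]{source} cannot be read as asserting
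convergence to one fixed steady state, or its Lyapunov stability.

\subsection{The state can stay far from the optimal steady state}\label{ss:ex2}
Let $N=3$, fix agent~2 by $\cX_2=\{r_2\}=\{0\}$, and require a distance of at least
$5$. We drop the index of agent~1 and write its state as $y=(y_1,y_2)$. Take
$r=(0,-1)$, $x(0)=(-6,9)$, $\hat J(0)=105$ and
\begin{align*}
\cX&=\{y:\|y\|\le20,\ y_2\ge-1,\ 5y_1+3y_2\ge-3\},\\
\ell^t(y)&=V(y)+3\max(y_1,0)^2 ,
\end{align*}
where $V(y)=\|y-r\|^2=\|y\|^2+2y_2+1$. Let $a=(-3,4)$, so that $V(a)=\ell^t(a)=34$.

Call $y\in\cX$ \emph{free} if $\|y\|\ge5$, and \emph{better} if also $V(y)<34$. A better
point has $-1\le y_2<4$. Hence $y_1>-3$ and $y_1^2>9$, that is, $y_1>3$. Free points
have $V\ge24$. They therefore satisfy $\ell^t\ge34$, and $\ell^t\ge36$ when $y_1\ge2$.
Put $c(y)=\|y-a\|^2+V(y)$. Since $c+3V=5\|y\|^2+6y_1+29$, every better point satisfies
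\begin{equation}\label{eq:ex}
c(y)\ge70+3\,(34-V(y)).
\end{equation}

Given $\beta$, let $s=\min(1,1/\beta)$ and $w=a+(0,\sqrt{36+s})$. At $k=0$ no better
point is reachable, because its squared distance from $x(0)$ exceeds $81+25>105$. The
safe trajectory $x(0),a,w,a$, of safe cost $104+s$, is therefore optimal together with
the tracking trajectory $x(0),a,a,a$. This gives $x(1)=a$ and $\hat J(1)=70+s$.

From there, the safe trajectory $a,a,w,a$ and the constant tracking trajectory are
feasible, with objective $102+34\beta$. A cheaper solution would have to end at a
better point $y$. If $y'$ is its next state, then
$c(y)+\|y'-y\|^2\le70+s$. By~\eqref{eq:ex}, $V(y)\ge34-s/3$ and $\|y'-y\|\le1$, so
$y'_1>2$. Its tracking trajectory also visits $y'$, so its objective is at least
$104+34\beta-1/3$. It is thus not cheaper. The closed loop can therefore remain at $a$
with $\hat J=70+s$ forever.

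For $k\ge1$, the reachable set is the compact set of free points with $c\le70+s$. As
$c(3,4)=70$, it contains better points on the circle $\|y\|=5$. So every minimizer of
$V$ on it has $y_1>3$. A minimizer lies on the circle, since otherwise it could be moved
towards $r$, which belongs to the convex set $\cX\cap\{c\le70+s\}$. It is unique because
$V=26+2y_2$ on the circle. Thus, for every $\beta$, the optimal reachable steady state
is unique and constant for $k\ge1$, yet its distance from $x(k)$ exceeds $6$.

\subsection{Reachability must respect the step bound}\label{ss:ex3}
Let $N=3$, $\cX_1=[-1,1]$, $\cX_2=\{r_2\}=\{0\}$ and $\cS_1=[-3,3]^3$, and require a
distance of at least $1$. Take $r_1=1$, $x_1(0)=-1$ and $\hat J_1(0)=4$.
By~\eqref{eq:step}, agent~1 cannot jump over agent~2, so it stays at $-1$ with
$\hat J_1=4$. The jump to $r_1$, however, stays in the safe set and has safe cost $4$.
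If it counted as reachable, the offset gap would be $4$ for all $k$ and $\beta$.

\section{Conclusion}
Under Assumptions~\ref{ass:cost}--\ref{ass:solver}, the guarantees of the
multi-trajectory controller of~\cite{source} follow from two facts. Tails of safe
trajectories are safe in every topology, and a safe trajectory is a tracking candidate
of cost at most $\eta$. It remains to be studied whether a rule for choosing among
minimizers can enforce convergence in norm.

\appendix
We begin with the property of safe trajectories.

\begin{lemma}\label{lem}
Let Assumption~\ref{ass:safe} hold, and let $\pi=(x_j,u_j)_{j\ge0}$ be safe. Then $\pi$
satisfies~\eqref{eq:col} for all pairs of agents. Its tail
$\pi^+=(x_{j+1},u_{j+1})_{j\ge0}$ is safe, and
\begin{equation}\label{eq:tail}
J_i^s(\pi^+)=J_i^s(\pi)-\ell_i^s(x_{i,0}-\bar x_i,u_{i,0}-\bar u_i).
\end{equation}
\end{lemma}

\begin{proof}
Summing~\eqref{eq:step} over the first $\min(j,N)$ steps gives
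$A_iC_i(x_{i,j}-x_{i,0})\le b_i$ for all $j$. Each agent thus stays in its initial safe
set, and Assumption~\ref{ass:safe} extends~\eqref{eq:col} to non-neighbors. The safe
trajectories are therefore exactly the sequences that are constant from index $N$ on
and satisfy~\eqref{eq:dyn}--\eqref{eq:step} for \emph{all} pairs and \emph{all}
$j\ge0$. Deleting the first element preserves this description. It also preserves
$(\bar x,\bar u)$, and so removes just the term $j=0$ from~\eqref{eq:safecost}.
\end{proof}

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:main}.}
The first $N$ steps of a safe trajectory form an admissible one. Hence $(\pi,\pi)$ is
feasible for~\eqref{eq:mpc} whenever $\pi\in\Pi_k$.

\emph{a) Recursive feasibility.} Suppose~\eqref{eq:mpc} is feasible at time $k$. By
Lemma~\ref{lem} and~\eqref{eq:update}, $\pi_k^+$ is safe from $x(k+1)$ with
$J_i^s(\pi_k^+)=\hat J_i(k+1)$. So $\pi_k^+\in\Pi_{k+1}$, and induction applies. The
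constraints hold at $(x(k),u(k))$ because it is the first element of $\pi_k$.

\emph{b) Convergence.} Since $\pi_{k+1}\in\Pi_{k+1}$,
\[
0\le J_i^s(\pi_{k+1})\le\hat J_i(k+1)=J_i^s(\pi_k)-\lambda_i(k).
\]
Summing over $k$ gives $\sum_k\lambda_i(k)\le J_i^s(\pi_0)\le\hat J_i(0)$. As
$\lambda_i(k)\ge\alpha(\|x_i(k)-\bar x_i(k)\|)$, this proves~\eqref{eq:sum}, and hence
$x(k)-\bar x(k)\to0$.

\emph{c) Near-optimality.} The bounds do not increase, since
$\hat J_i(k+1)\le J_i^s(\pi_k)\le\hat J_i(k)$. Let $\pi=(x_j,u_j)_{j\ge0}\in\Pi_k$.
Applying Lemma~\ref{lem} $j$ times yields an element of $\Pi(x_j,\hat J(0))$. Thus every
$x_j$ lies in $\cF$, and $T(\pi)\le\eta$. Using $T(\tau_k)\ge0$ and comparing the
minimizer with $(\pi,\pi)$, we obtain
\[
\beta V(\bar x(k))\le T(\tau_k)+\beta V(\bar x(k))\le\eta+\beta V(\bar x(\pi)).
\]
If $\pi$ agrees with $\pi_k$ outside $G$, the offset costs of the agents outside $G$
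cancel between the two ends. Taking the infimum over such $\pi$, among which is $\pi_k$
itself, gives~\eqref{eq:gap}. Finally, $x(k)$ and $\bar x(k)$ lie in $\cF$, where $V_G$
is uniformly continuous. By b), $V_G(x(k))-V_G(\bar x(k))\to0$, which
gives~\eqref{eq:limit}.\hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Corollary~\ref{cor}.}
By compactness, there is $\gamma>0$ such that $V_G(y)\ge V_G(z)+\gamma$ for all $y\in K$
with $\|y-z\|\ge\delta$. If $\beta>\eta/\gamma$, then~\eqref{eq:gap} forces
$\|\bar x_G(k)-z\|<\delta$ for all large $k$. Now apply
Proposition~\ref{prop:main}b).\hfill$\blacksquare$

\begin{thebibliography}{9}
\bibitem{source}
D.~Saccani, L.~Fagiano, M.~N. Zeilinger, and A.~Carron, ``Model predictive control for
multi-agent systems under limited communication and time-varying network topology,'' in
\emph{62nd IEEE Conference on Decision and Control}, 2023. Numbering refers to
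arXiv:2304.01649.

\bibitem{mayne}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model
predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, no.~6,
pp.~789--814, 2000.

\bibitem{soloperto}
R.~Soloperto, A.~Mesbah, and F.~Allg\"ower, ``Safe exploration and escape local minima
with model predictive control under partially unknown constraints,''
arXiv:2205.03614, 2022.

\bibitem{fagiano}
L.~Fagiano and A.~R. Teel, ``Generalized terminal state constraint for model predictive
control,'' \emph{Automatica}, vol.~49, no.~9, pp.~2622--2631, 2013. See also
arXiv:1207.0788, Prop.~2.

\bibitem{bodmer}
S.~Bodmer, D.~Saccani, M.~N. Zeilinger, and A.~Carron, ``Anytime plug-and-play control
with contract-based distributed MPC,'' arXiv:2607.04215, 2026.

\bibitem{studt1}
M.~Studt and G.~Schildbach, ``Decentralized contingency MPC based on safe sets for
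nonlinear multi-agent collision avoidance,'' arXiv:2605.10738, 2026.

\bibitem{studt2}
M.~Studt and G.~Schildbach, ``Provably safe decentralized contingency MPC under
state-only information and limited sensing for nonlinear multi-agent systems,''
arXiv:2608.30874, 2026.

\bibitem{schouwenaars}
T.~Schouwenaars, J.~How, and E.~Feron, ``Decentralized cooperative trajectory planning
of multiple aircraft with hard safety guarantees,'' in \emph{AIAA Guidance, Navigation,
and Control Conference}, 2004.

\bibitem{bekris}
K.~E. Bekris, D.~K. Grady, M.~Moll, and L.~E. Kavraki, ``Safe distributed motion
coordination for second-order systems with different planning cycles,''
\emph{International Journal of Robotics Research}, vol.~31, no.~2, 2012.
\end{thebibliography}
\end{document}
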